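\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\cas}{cas}

\title{The Cost of Changing the Tree in Tree-Embedded Factor Models for Categorical Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tree-embedded factor model summarizes many categorical distributions by a few factors in the log-odds coordinates of a binary tree. The coordinates of different trees are related nonlinearly, so the number of factors depends on the tree. We ask how many factors are needed on one tree to approximate a $K$-factor model on another. For $N$ categories and trees of polylogarithmic depth, we show that the worst case is $N^{K/(K+1)}$ up to logarithmic factors. This holds for Pearson's $\chi^2$ divergence, and for the Kullback--Leibler divergence when fitted probabilities are at least inverse polynomial in $N$. For one factor, we determine the cost for every pair of such trees through a combinatorial index, also in total variation and unrestricted Kullback--Leibler divergence. The cost is polylogarithmic if both trees respect an ordering of the categories, and about $\sqrt N$ if they split the two variables of a square table in opposite orders. A stick-breaking tree, in any order, approximates every one-factor model on every tree with polylogarithmically many factors. Finally, one factor never costs much more than $\sqrt N$, whereas two factors on a deep tree can cost $N^{1-\gamma}$ in $\chi^2$ divergence, at an accuracy depending only on $\gamma>0$.
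\end{abstract}

\section{Introduction}

Many data sets consist of one categorical distribution per observational unit, such as the age and gender composition of each district of a city or the microbial composition of each patient. A basic goal is to describe the variation across units by a small number of characteristics. The logistic-tree transformation \citep{jara2011, wang2022} makes linear methods available for this purpose. It partitions the categories by a binary tree and records the log-odds at each split. \citet{awaya2026} build a Bayesian factor model in these coordinates, using the infinite factor prior of \citet{bhattacharya2011}, and they select and interpret a few leading factors.

The tree is fixed before the factors are estimated, and every tree parameterizes all positive distributions. A change of tree is nonlinear, however, and does not preserve low rank. This leads to our question: \emph{if the distributions are described by $K$ factors on one tree, how many factors are needed on another?} We call this number the cost of changing the tree. It determines whether a small truncation level is safe when the tree is misspecified, and how far a reported number of factors is a property of the data alone.

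The available evidence is numerical. \citet{awaya2026} compare five tree builders on at most 48 categories and find little difference, and \citet{wang2022} report that their inference is generally robust to a misspecified tree. In regression with observed covariates, the tree or the ordering is known to affect the fit \citep{frank2004, wangyang2025, dix2026}. These regression studies keep the covariates fixed, whereas a factor model can respond to a poor tree by re-estimating its loadings and adding dimensions. The closest theoretical question we know concerns the growth of ranks when a tensor is moved between tree formats \citep{buczynska2015, garzon2026}. That work treats exact multilinear representations with variables at the leaves. We are not aware of earlier bounds for the problem considered here.

We show that with $N$ categories and shallow trees, the worst-case cost is $N^{K/(K+1)}$ up to logarithmic factors. Thus a change of tree can turn a fixed number of factors into a power of $N$, but some dimension reduction always survives, however large the loadings are. For $K=1$ we determine the cost for each pair of shallow trees, and the worst-case cost for each fitted tree of any depth. For $K\ge2$ we show that a depth restriction on the generating tree is necessary.

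The proofs borrow several established techniques. We pass from bounded factorizations to entrywise low-rank approximations by random projection, as in \citet{alon2013} and \citet{udell2019}. The theorem of \citet{udell2019} on latent variable models requires derivative bounds, which are unavailable for unrestricted loadings. We use instead the monotonicity of probabilities along paths of a tree, together with the packing argument of \citet{dudley1978} and the heavy paths of \citet{sleator1983}. A related use of bounded VC dimension gives sublinear sign rank \citep{alon2016}. Our lower bounds adapt the counting method of \citet{alon1985} and the use of orthogonal ridge functions by \citet{barron1993}.

Section~\ref{sec:model} defines the cost, and Section~\ref{sec:theory} states the results. Section~\ref{sec:builders} applies them to common tree builders, and Section~\ref{sec:discussion} discusses what remains open. All proofs are collected in Appendix~\ref{app}.

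\section{Tree-Embedded Factor Models under a Change of the Tree}
\label{sec:model}

\subsection{Factor families on a tree}

Let $\Omega$ be a set of $N\ge2$ categories. A tree $T$ is a recursive binary partition of $\Omega$ into singletons, and we identify each node with its set of categories. An internal node $A\in\mathcal N(T)$ has children $A_l$ and $A_r$. The \emph{depth} is the largest number of internal nodes on a path from the root to a leaf. We call trees \emph{shallow} if their depth is bounded by a fixed power of $\log N$.

The embedding $\mathcal E_T$ sends a positive distribution $P$ to the vector of log-odds
\[
\psi(A)=\log\frac{P(A_l)}{P(A_r)},\qquad A\in\mathcal N(T).
\]
It is a bijection onto $\mathbb R^{N-1}$. With $\sigma(x)=1/(1+e^{-x})$, the probability of a node is the product of the terms $\sigma(\pm\psi(A))$ over its proper ancestors $A$. A \emph{$K$-factor family on $T$} is a set
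\[
\mathcal F=\{P_\lambda:\lambda\in\mathbb R^K\},\qquad
P_\lambda=\mathcal E_T^{-1}(\bm\mu+\lambda_1\bm\eta_1+\dots+\lambda_K\bm\eta_K),
\]
where $\bm\mu,\bm\eta_1,\dots,\bm\eta_K\in\mathbb R^{N-1}$ are arbitrary. The model of \citet{awaya2026}, truncated at $K$ factors, places the distributions of all locations in one such family.

\subsection{The cost of changing the tree}

Let $T$ be the generating tree, $T'$ the fitted tree, and $\Delta$ a divergence. We define
\[
\kappa_K(T,T';\Delta,\epsilon)
\]
as the smallest $r$ with the following property. For every $K$-factor family $\mathcal F$ on $T$, there is an $r$-factor family $\mathcal F'$ on $T'$ such that each $P\in\mathcal F$ satisfies $\Delta(P,Q)\le\epsilon$ for some $Q\in\mathcal F'$. The cost is nondecreasing in $K$ and at most $N-1$.

Throughout, $0<\epsilon\le1/2$, and $\Delta$ is one of five divergences. The first four are total variation $\TV$, the Kullback--Leibler divergence $\KL(P,Q)=\sum P\log(P/Q)$, and
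\[
\chi^2(P,Q)=\sum_\omega\frac{(P(\omega)-Q(\omega))^2}{Q(\omega)},\qquad
\Delta_\infty(P,Q)=\max_\omega\frac{P(\omega)}{Q(\omega)}-1 .
\]
The fifth, $\KL_B$, equals $\KL$ if $\min_\omega Q(\omega)\ge e^{-B}$ and is infinite otherwise, where $B\ge\log(15N/\epsilon)$. We have
\begin{equation}
2\,\TV^2\le\KL\le\chi^2\le\Delta_\infty,\qquad \TV\le\Delta_\infty,\qquad \KL\le\KL_B .
\label{eq:div}
\end{equation}
Statements about $\TV$ also apply to the Hellinger distance after a change of $\epsilon$.

As an illustration, consider an $n\times n$ table, where $T$ separates all rows first and $T'$ separates all columns first. One factor on $T$ can move almost all of the mass from one row to the next while the conditional distributions within rows stay fixed. Those conditional distributions are arbitrary, so the top of $T'$ has to fit $n$ unrelated column marginals. This suggests a cost of about $n=\sqrt N$, which Theorem~\ref{thm:pair} confirms.

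\medskip
\noindent
{\it Remark:}
\citet{awaya2026} fix the mean vector before fitting. Prescribing the mean of $\mathcal F'$ increases the cost by at most one, since the difference between two mean vectors can be added as a factor.

\section{Theoretical properties of the cost}
\label{sec:theory}

We first determine the worst-case exponent for shallow trees. We then describe individual trees when $K=1$, and finally turn to deep generating trees. We write
\[
L=\epsilon^{-1}\log(N/\epsilon).
\]
The symbols $C$, $c$ and $\epsilon_0$ denote positive absolute constants, and a subscript $K$ or $q$ indicates dependence on that parameter. The values of $C$ and $c$ may change between occurrences.

\subsection{The worst case for shallow trees}

\begin{thm}
\label{thm:K}
Let $K\ge1$.
\begin{enumerate}
\item[(i)] If $T$ has depth $D$, then for every $T'$ and each of the five divergences,
\[
\kappa_K(T,T';\Delta,\epsilon)\le C_K\,L^{12}\,(D^2N)^{K/(K+1)} .
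\]
\item[(ii)] For every $N\ge64K$, there are trees $T,T'$ of depth at most $C\log N$ such that, for $\epsilon\le\epsilon_0$,
\begin{align*}
\kappa_K(T,T';\chi^2,\epsilon)+1&\ge c_K\,N^{K/(K+1)},\\
\kappa_K(T,T';\KL_B,\epsilon)+1&\ge c_K\,N^{K/(K+1)}/B .
\end{align*}
\end{enumerate}
\end{thm}

Part (i) places no condition on the factors, the loadings or the fitted tree. The trees in part (ii) are simple. Apart from padding, they are midpoint trees on a three-way table that differ only in the order of the last two variables. The second lower bound shows that a smaller exponent in $\KL$ would require fitted probabilities as small as $\exp(-N^{\gamma})$ for some $\gamma>0$.

\subsection{The cost of one factor for given trees}

For a nonempty $A\subseteq\Omega$, let $s_T(A)$ be the number of maximal nodes of $T$ contained in $A$. These nodes partition $A$, so $s_T(A)$ measures how fragmented $A$ is in $T$. A similar covering number is used for tensor formats by \citet{buczynska2015}. A single fragmented node turns out to be inexpensive, and the relevant quantity is the index
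\[
h(T,T')=\max\{h:\ T'\text{ has $h$ pairwise disjoint nodes $A$ with } s_T(A)\ge h\}.
\]

\begin{thm}
\label{thm:pair}
The following hold for each of the five divergences.
\begin{enumerate}
\item[(i)] For all trees $T,T'$, we have $\kappa_1(T,T';\Delta,\epsilon)\le CL^9\,h(T,T')$.
\item[(ii)] If both trees have depth at most $D$ and $\epsilon\le\epsilon_0$, then
\[
\kappa_1(T,T';\Delta,\epsilon)+1\ge c\,D^{-4}\,h(T,T').
\]
\end{enumerate}
\end{thm}

Hence, at a fixed small accuracy, $h(T,T')$ is the cost up to logarithmic factors for every pair of shallow trees. Since the analyst knows only $T'$, it is also useful to maximize over $T$. Define
\[
h^*(T')=\max\{h:\ T'\text{ has $h$ pairwise disjoint nodes $A$ with } |A|\ge h\},
\]
so that $h(T,T')\le h^*(T')\le\sqrt N$.

\begin{thm}
\label{thm:target}
For every tree $T'$, each of the five divergences and $\epsilon\le\epsilon_0$,
\[
c\,h^*(T')-1\ \le\ \max_T\ \kappa_1(T,T';\Delta,\epsilon)\ \le\ CL^9\,h^*(T').
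\]
The lower bound holds with a tree $T$ of depth at most $C\log N$.
\end{thm}

\subsection{Deep generating trees}

By Theorem~\ref{thm:target}, one factor costs at most $CL^9\sqrt N$ at any depth. One might therefore expect that $D$ can be removed from Theorem~\ref{thm:K}(i). This fails for every $K\ge2$.

\begin{thm}
\label{thm:deep}
For every integer $q\ge1$, there are $\epsilon_q,c_q>0$ such that, for all sufficiently large $N$, some trees $T,T'$ satisfy
\[
\kappa_2(T,T';\chi^2,\epsilon_q)+1\ge c_q\,N^{q/(q+1)} .
\]
The same bound, divided by $B$, holds for $\KL_B$.
\end{thm}

\noindent
{\it Remark:}
The proof of each lower bound uses only $O(N)$ members of a family, and only their average divergence. Take these members as the true distributions of the locations. If the model on $T'$ is truncated below the stated bound, then every posterior draw has average divergence above the stated accuracy, whatever the prior and the counts. This is compatible with the consistency theorem of \citet{awaya2026}, which concerns the untruncated model.

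\section{Application to Tree Construction Algorithms}
\label{sec:builders}

The indices are easy to evaluate for common builders. A \emph{midpoint} tree splits an ordered set as evenly as possible at every step. A \emph{stick-breaking} tree separates one category at a time, as in \citet{linderman2015}. In one dimension, these are the Midpoint and Unbalanced builders of \citet{awaya2026}.

\begin{prop}
\label{prop:builders}
\leavevmode
\begin{enumerate}
\item[(i)] If the nodes of both trees are intervals in a common ordering and $T$ has depth $D$, then $h(T,T')\le2D$.
\item[(ii)] On an $n\times n$ table, if $T$ separates all rows first and $T'$ separates all columns first, then $h(T,T')=\sqrt N$.
\item[(iii)] Let $N$ be a power of four, $T$ the midpoint tree, and $T'$ the midpoint tree after a uniformly random permutation. Then $h(T,T')\ge\sqrt N/2$ with probability at least $1-4/\sqrt N$.
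\item[(iv)] Every stick-breaking tree has $h^*=1$, and every midpoint tree has $h^*\ge\sqrt N/2$.
\end{enumerate}
\end{prop}

Parts (i) and (iii) quantify the benefit of respecting the order of the categories, which \citet{awaya2026} name as an advantage of tree representations. For one factor on a midpoint tree, every order-preserving builder has polylogarithmic cost, whereas a random relabeling costs about $\sqrt N$. Part (ii) shows that in two dimensions it is not enough to respect the order along each axis. By part (iv), a stick-breaking tree has polylogarithmic cost for one factor, even if its order is unrelated to the generating tree.

\medskip
\noindent
{\it Remark:}
A large cost requires large variation in the log-odds. Define the seminorm $\|\lambda\|=\max_\omega\sum_{A\in\mathcal N(T),\,A\ni\omega}|\sum_k\lambda_k\eta_k(A)|$. Each $\log P_\lambda(\omega)$ is $1$-Lipschitz in it. The ball of radius $R$ has an $\epsilon/2$-net of size at most $(1+4R/\epsilon)^K$. Using the $T'$-embeddings of the net as factors approximates all $P_\lambda$ with $\|\lambda\|\le R$ within $\epsilon$ in $\Delta_\infty$, with a number of factors independent of $N$.

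\section{Discussion}
\label{sec:discussion}

We have shown that the number of factors in a tree-embedded model can depend polynomially on the choice of the tree, and we have identified the exponent for shallow trees. The results concern large $N$, and the powers of $L$ and $D$ have not been optimized. They do not conflict with the insensitivity observed by \citet{awaya2026}. In their one-dimensional experiments, for instance, there are seven internal nodes and up to ten factors, so the truncation excludes nothing.

Two questions remain open. For $K\ge2$ and shallow trees, we have not determined the exponent in $\TV$, or in $\KL$ without a floor on the fitted probabilities. Our results place it between $1/2$ and $K/(K+1)$. We also do not know an index that describes individual pairs of trees for $K\ge2$, or whether stick-breaking trees remain inexpensive in that case.

\appendix

\section{Proofs of the results}
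\label{app}

\subsection{Upper bounds}

We use the following form of the lemma of \citet{johnson1984}. For $p\ge2$ Euclidean vectors and $0<\gamma<1$, there is a linear map into dimension at most $C\gamma^{-2}\log p$ that changes each inner product $\langle x,v\rangle$ among them by at most $\gamma\|x\|\|v\|$. We say that a sequence has \emph{$s$ steps} if its index set can be cut into at most $s$ intervals on which it is constant.

\begin{lem}
\label{lem:steps}
Let $X$ be a matrix with at most $Z\ge2$ rows and at most $Z$ columns, with entries bounded in absolute value by $b$. Suppose that every row has $s$ steps, or that every column has $s$ steps. For $0<\delta\le b$, the matrix $X$ is entrywise within $\delta$ of a matrix of rank at most $Cs(b/\delta)^2\log^3Z$.
\end{lem}

\begin{proof}
By transposition it suffices to treat rows. Let $k=1+\lceil\log_2Z\rceil$. Every interval of column indices is a disjoint union of at most $2k$ dyadic intervals. Hence row $i$ is constant on each cell of a partition into at most $2sk$ dyadic intervals. Let $x_i$ be the vector, indexed by all dyadic intervals, that records the values of the row on these cells and is zero elsewhere. Let $v_j$ be the indicator of the $k$ dyadic intervals containing $j$. Then $X_{ij}=\langle x_i,v_j\rangle$ and $\|x_i\|\|v_j\|\le\sqrt{2s}\,kb$. Apply the Johnson--Lindenstrauss lemma with $\gamma=\delta/(\sqrt{2s}\,kb)$.
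\end{proof}

In the rest of this subsection, $\alpha=\epsilon/10$ and $\delta=1/(320L)$. A \emph{majorizing set} for $\mathcal F$ is a finite set $\mathcal G$ of measures on $\Omega$ such that
\begin{itemize}
\item every $g\in\mathcal G$ satisfies $g(\omega)\ge\alpha/N$ for all $\omega$, and $g(\Omega)\le1+3\alpha$;
\item every $P\in\mathcal F$ satisfies $P\le g$ for some $g\in\mathcal G$.
\end{itemize}
Its \emph{log-mass matrix} is $X_{g,A}=\log g(A)$, where $A$ ranges over all nodes of $T'$. For every nonempty set $A$, we have $|\log g(A)|\le\log(10N/\epsilon)\le3L/2$. Let $\lfloor x\rfloor_\delta$ denote $x$ rounded down to a multiple of $\delta$. The numbers $\lfloor\log g(A)\rfloor_\delta$ are then bounded by $2L$ and take at most $CL^2$ values.

\begin{lem}
\label{lem:reduce}
Suppose that the log-mass matrix is entrywise within $2\delta$ of a matrix $Y$ of rank $r$. Then there is an $r$-factor family on $T'$ which, for each $P\in\mathcal F$, contains a $Q$ with
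\[
P\le(1+\epsilon)Q,\qquad \min_\omega Q(\omega)\ge\frac{\epsilon}{15N}.
\]
In particular, all five divergences from $P$ to $Q$ are at most $\epsilon$.
\end{lem}

\begin{proof}
For $g\in\mathcal G$, let $Q$ have log-odds $Y_{g,A_l}-Y_{g,A_r}$. These vectors are linear images of the rows of $Y$, so they lie in one $r$-factor family. They differ by at most $4\delta$ from the log-odds of $\tilde g=g/g(\Omega)$.

The function $f(x)=\log(1+e^x)$ satisfies $0<f'\le f$, so $f(x')\le e^{|x'-x|}f(x)$. Since $-\log Q(\omega)$ is a sum of terms $f(\pm\psi(A))$, we obtain $-\log Q(\omega)\le-e^{4\delta}\log\tilde g(\omega)$, at any depth of $T'$. As $\tilde g(\omega)\ge\alpha/(2N)$,
\[
\log\frac{\tilde g(\omega)}{Q(\omega)}\le(e^{4\delta}-1)\log\frac{2N}{\alpha}\le8\delta\cdot4\epsilon L=\alpha .
\]
Thus $g\le(1+3\alpha)e^\alpha Q\le(1+\epsilon)Q$, which gives both inequalities. The last claim follows from Eq~\eqref{eq:div}.
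\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:K}(i)]
\emph{Step 1: a majorizing set.}
Let $\zeta=\alpha/D$, and let $b$ be the smallest multiple of $\zeta$ with $e^{-b}\le\zeta$. For real $x$, obtain $\bar x$ by clipping $x$ to $[-b,b]$ and rounding down to a multiple of $\zeta$. Then
\[
\sigma(\pm x)\le e^\zeta\sigma(\pm\bar x).
\]
For $|x|\le b$, this holds because $\log\sigma$ is $1$-Lipschitz. For $|x|>b$, it follows from monotonicity and $1=(1+e^{-b})\sigma(b)\le e^\zeta\sigma(b)$. Apply this operation to every log-odds of $P_\lambda$ on $T$, and call the resulting distribution $\bar P_\lambda$. Then $P_\lambda\le e^\alpha\bar P_\lambda$, so the measures $g_\lambda(\omega)=e^\alpha\bar P_\lambda(\omega)+\alpha/N$ form a majorizing set $\mathcal G$.

\emph{Step 2: covering.}
Each rounded log-odds is determined by $2b/\zeta\le CDL$ affine inequalities in $\lambda$, and so each $g_\lambda(\omega)$ is determined by at most $CD^2L$ of them. No $K+1$ affine inequalities on $\mathbb R^K$ realize all truth patterns. By the lemma of \citet{sauer1972}, $p$ inequalities therefore realize at most $(p+1)^K$ patterns. Hence $\mathcal G$ has at most $(1+CnD^2L)^K$ restrictions to any $n$ categories. In particular, $\log|\mathcal G|\le C_KL$.

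Fix $1\le w\le N$. Let $\mathcal G_0\subseteq\mathcal G$ be a maximal subset whose members differ pairwise at more than $w$ categories. Draw $n=\lceil2(N/w)\log|\mathcal G|\rceil$ categories independently and uniformly. A given pair in $\mathcal G_0$ agrees at all of them with probability at most $e^{-nw/N}\le|\mathcal G|^{-2}$. Some draw therefore separates all pairs, and
\[
|\mathcal G_0|\le C_K(ND^2L^2/w)^K .
\]
By maximality, each $g\in\mathcal G$ differs from some $\pi(g)\in\mathcal G_0$ at no more than $w$ categories.

\emph{Step 3: the residual.}
Write
\[
\lfloor X_{g,A}\rfloor_\delta=\lfloor X_{\pi(g),A}\rfloor_\delta+E_{g,A}.
\]
The first matrix on the right has rank at most $|\mathcal G_0|$. To treat $E$, link every internal node of $T'$ to a largest child. This partitions the nodes into chains. A path from the root to a leaf meets at most $1+\log_2N$ chains, because the size of the node at least halves whenever the path changes chain. Order the columns chain by chain, and by inclusion within each chain.

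The entry $E_{g,A}$ vanishes unless $A$ contains a category at which $g$ and $\pi(g)$ differ. Hence row $g$ vanishes outside at most $w(1+\log_2N)$ chains. On each chain it is the difference of two monotone sequences with at most $CL^2$ values each. Every row of $E$ thus has $CwL^3$ steps. By Lemma~\ref{lem:steps}, $E$ is within $\delta$ of a matrix of rank at most $C_KwL^{10}$, and Lemma~\ref{lem:reduce} gives
\[
\kappa_K\le C_K\bigl\{(ND^2L^2/w)^K+wL^{10}\bigr\}.
\]
Take $w=L^2(D^2N)^{K/(K+1)}$. If this exceeds $N$, apply Lemma~\ref{lem:reduce} with $Y=X$ instead, whose rank is less than $2N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}(i)]
For every node $S$ of $T$, the function $\lambda\mapsto P_\lambda(S)$ is a product of log-concave functions and is therefore unimodal on $\mathbb R$. Consequently, $\mathbb R$ splits into at most $1+2N^2/\alpha$ intervals on which all the integers $\lfloor NP_\lambda(\omega)/\alpha\rfloor$ are constant. Choose one $\lambda$ from each interval. The measures $g_\lambda(\omega)=P_\lambda(\omega)+\alpha/N$ form a majorizing set, and we order the rows of $X$ by $\lambda$. Put $h=h(T,T')$ and divide the columns into two groups.

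Suppose first that $s_T(A)\le h$, so that $A$ is a disjoint union of at most $h$ nodes $S_j$ of $T$. Each sequence $\lfloor\log g_\lambda(S_j)\rfloor_\delta$ is unimodal and so has $CL^2$ steps. Column $A$ is within $\delta$ of
\[
\log\sum_j\exp\lfloor\log g_\lambda(S_j)\rfloor_\delta ,
\]
which has $ChL^2$ steps.

Now consider the nodes of $T'$ with $s_T(A)>h$. The minimal ones are pairwise disjoint, so there are at most $h$ of them by the definition of $h$. All nodes in this group can therefore be partitioned into at most $h$ chains under inclusion. Order them chain by chain. Since $g_\lambda(A)$ is monotone along a chain, every row of $\lfloor X\rfloor_\delta$ has $ChL^2$ steps on these columns.

Apply Lemma~\ref{lem:steps} to the columns of the first submatrix and to the rows of the second. Then $X$ is within $2\delta$ of a matrix of rank at most $ChL^9$, and Lemma~\ref{lem:reduce} completes the proof.
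\end{proof}

The upper bound in Theorem~\ref{thm:target} follows because $h(T,T')\le h^*(T')$.

\subsection{Lower bounds for one factor}

Given disjoint nodes of $T$, constant log-odds at their proper ancestors can make their masses arbitrarily close to any probability vector. The next lemma moves the mass within one such node.

\begin{lem}
\label{lem:scan}
Let $R$ be a node of $T$ and $z(\lambda)$ a linear function. Let $S(k)\subseteq R$ be nodes indexed by a finite interval of integers such that, for $k<k'$, the node $S(k)$ either equals $S(k')$ or lies entirely to its left. The log-odds at the nodes $A\subseteq R$ that strictly contain some $S(k)$ can be chosen affine in $\lambda$ so that $P_\lambda(S(k)\mid R)$ is arbitrarily close to one whenever $z(\lambda)=k$.
\end{lem}

\begin{proof}
At such a node, choose a half-integer $k_A$ above all $k$ with $S(k)\subseteq A_l$ and below all $k$ with $S(k)\subseteq A_r$. Set $\psi(A)=\beta(k_A-z(\lambda))$ and take $\beta$ large.
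\end{proof}

We also use the theorem of \citet{warren1968}, in the form given by \citet{goldberg1995}. If $p\ge v$, then $p$ polynomials of degree at most two in $v$ real variables realize at most $(16ep/v)^v$ sign vectors in $\{-1,0,1\}^p$.

\begin{lem}
\label{lem:count}
Consider $p$ polynomials of degree at most two in $v$ variables, and a map from their realized sign vectors to $\{0,1\}^G$. If every $x\in\{0,1\}^G$ is within Hamming distance $G/4$ of the image, then
\[
v\log\bigl(16e\max\{p/v,1\}\bigr)\ge G/8 .
\]
\end{lem}

\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $G/4$ contains at most $2^Ge^{-G/8}$ points. Hence at least $e^{G/8}$ sign vectors are realized. Apply Warren's bound, repeating a polynomial if $p<v$.
\end{proof}

By Eq~\eqref{eq:div}, it suffices to prove the two remaining one-factor bounds for $\TV$ at accuracy $\xi=1/256$.

\begin{proof}[Proof of Theorem~\ref{thm:pair}(ii)]
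Put $h=h(T,T')$. We may assume $h\ge16D$, since otherwise the claim is trivial. Let $A_1,\dots,A_h$ be disjoint nodes of $T'$ with $s_T(A_i)\ge h$. We encode many independent bits in the probabilities of these nodes.

\emph{Step 1: disjoint switches.}
For each $i$, take $h$ maximal nodes of $T$ in $A_i$. Their parents in $T$ are distinct, and we call these parents \emph{switches of color $i$}. In each switch $S$ of color $i$, fix categories $a_S\in S\cap A_i$ and $b_S\in S\setminus A_i$.

Choose a uniformly random set $I$ of colors. Keep a switch if its color is in $I$ and $b_S\notin\bigcup_{i\in I}A_i$. Each switch is kept with probability at least $1/4$, so some $I$ keeps at least $h^2/4$. A node cannot be kept under two colors $i\ne i'$. Indeed, its children would lie in $A_i$ and $A_{i'}$, which forces $b_S\in A_i\cup A_{i'}$. Restricting to the most frequent depth leaves $n\ge h^2/(4D)$ pairwise disjoint switches, with at most $h$ of each color.

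\emph{Step 2: grouping the switches.}
Let $m=4h\le n$. Call a node of $T$ \emph{full} if it contains at least $m$ switches, and let $R_1,\dots,R_\tau$ be the minimal full nodes. They are disjoint, and there are at most $\tau D$ full nodes in total. Every switch lies in a non-full child of a full node, so $n\le2\tau Dm$. Hence
\[
\frac{h}{32D^2}\le\tau\le h .
\]
Retain exactly $m$ switches in each $R_j$, numbered from left to right.

Give the $k$th switch of $R_j$ the \emph{time} $u_j+k$, where the $u_j$ are independent and uniform on $\{1,\dots,m\}$. Call a switch \emph{good} if it is neither first nor last in its $R_j$, and no other retained switch has the same color and time. The first condition excludes a fraction $2/m\le1/4$ of the switches. The second fails for a given switch with probability at most $h/m=1/4$. Fix the $u_j$ so that the number $G$ of good switches is at least $m\tau/2$.

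\emph{Step 3: encoding.}
Let $x\in\{0,1\}^G$ be indexed by the good switches, and set $x_S=0$ for the other switches. For $t=1,\dots,2m$, select in $R_j$ the retained switch $S$ whose time is nearest to $t$. Put $\omega_j(t)=a_S$ if $x_S=1$, and $\omega_j(t)=b_S$ otherwise. Let $P_t^*$ be uniform on $\omega_1(t),\dots,\omega_\tau(t)$. By Lemma~\ref{lem:scan}, some one-factor family on $T$ has $\TV(P_t,P_t^*)\le\xi$ for all $t$.

If $S$ is good, with color $i$ and time $t$, then
\[
P_t^*(A_i)=x_S/\tau .
\]
Indeed, no category $b_{S'}$ of a retained switch lies in $A_i$, and any other selected category $a_{S'}$ belongs to a good switch with time $t$, whose color is different.

\emph{Step 4: decoding.}
Suppose that, for every $x$, some $r$-factor family on $T'$ contains $Q_1,\dots,Q_{2m}$ for which $\TV(P_t,Q_t)$ has average at most $\xi$. Then
\[
\sum_{t,i}|P_t^*(A_i)-Q_t(A_i)|\le8m\xi .
\]
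Good switches have distinct pairs $(t,i)$. Thus $|Q_t(A_i)-x_S/\tau|\le1/(4\tau)$ for all but $32m\tau\xi\le G/4$ of them.

At the proper ancestors of the $A_i$, of which there are at most $hD$, round $Q_t(A_l\mid A)$ down to a multiple of $1/(8D\tau)$. This changes each $Q_t(A_i)$ by at most $1/(8\tau)$. Comparing the result with $1/(2\tau)$ recovers $x$ with at most $G/4$ errors.

The rounded values are determined by comparing log-odds with fixed thresholds. These comparisons are the signs of
\[
p\le2m\cdot hD\cdot8D\tau\le64D^2h^3
\]
quadratic polynomials in the loadings and the relevant entries of the mean and factors. The number of variables is $v\le2mr+hD(r+1)\le9hD(r+1)$. Since $h\le N\le2^D$, we have $\log(16ep)\le CD$. Lemma~\ref{lem:count} gives
\[
ChD^2(r+1)\ge\frac G8\ge\frac{h^2}{128D^2},
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:target}]
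We may assume $k=\lfloor h^*(T')/2\rfloor\ge1$. Take disjoint nodes $A_1,\dots,A_{2k}$ of $T'$, each of size at least $2k$. For $i\le k$, let $A_i^+$ be a largest child of $A_i$ and $A_i^-$ the other child. Choose distinct categories $a_{i1},\dots,a_{ik}\in A_i^+$, a category $o_i\in A_i^-$, and distinct categories $b_{i1},\dots,b_{ik}\in A_{k+i}$.

For each $i\le k$, join the pairs $\{a_{it},b_{it}\}$, in order of $t$, by a midpoint tree with root $R_i$. Complete $T$ by a midpoint tree on the $R_i$ and the remaining categories. Its depth is at most $C\log N$.

For $x\in\{0,1\}^{k\times k}$ and $t\le k$, let $P_t^*$ give mass $1/(2k)$ to each $o_i$, and mass $1/(2k)$ to $a_{it}$ or $b_{it}$ according as $x_{it}=1$ or $0$. By Lemma~\ref{lem:scan}, a one-factor family on $T$ approximates all $P_t^*$ within $\xi$. Moreover,
\[
P_t^*(A_i^+)-\tfrac12P_t^*(A_i^-)=\frac{2x_{it}-1}{4k}.
\]

Let $Q_1,\dots,Q_k$ lie in an $r$-factor family on $T'$ and have average distance at most $2\xi$ from the $P_t^*$. Decode $x_{it}$ from the sign of $Q_t(A_i^+)-\frac12Q_t(A_i^-)$. An error requires $\sum_{\omega\in A_i}|P_t^*(\omega)-Q_t(\omega)|\ge1/(4k)$, so there are at most $16k^2\xi\le k^2/4$ errors. Each decoded bit compares one log-odds with a fixed threshold. Lemma~\ref{lem:count} therefore applies with $p=G=k^2$ and $v\le2k(r+1)$. Since $y\log(16e/y)\to0$ as $y\to0$, it forces $v\ge ck^2$, and hence $r+1\ge ck$.
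\end{proof}

\subsection{Lower bounds for several factors}

For matrices of equal size, write $\langle H,X\rangle=\sum_{i,j}H_{ij}X_{ij}$.

\begin{lem}
\label{lem:spectral}
Let $0<\rho<1$. Let $P_1,\dots,P_M$ be distributions, let $A_1,\dots,A_n$ be disjoint internal nodes of $T'$, and let $X_{ij}$ be the log-odds of $P_i$ at $A_j$. Assume that
\begin{enumerate}
\item[(a)] for all $i,j$, both children of $A_j$ have $P_i$-mass at least $\rho/n$, and $|X_{ij}|\le1/\rho$;
\item[(b)] some matrix $H$ with $H^\top H=MI_n$ and $|H_{ij}|\le2$ satisfies $\langle H,X\rangle\ge\rho Mn$.
\end{enumerate}
Let $\epsilon+\sqrt{2\epsilon}\le\rho^2/4$, and let $Q_1,\dots,Q_M$ lie in an $r$-factor family on $T'$. If the average of $\KL_B(P_i,Q_i)$ is at most $\epsilon$, then
\[
r+1\ge\frac{\rho^4n}{40B}.
\]
If the average of $\chi^2(P_i,Q_i)$ is at most $\epsilon$, the same conclusion holds with $B=1$.
\end{lem}

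\begin{proof}
Partition $\Omega$ into the children of the $A_j$ and the remainder, if any. This coarsening does not increase $\KL$ or $\chi^2$. Draw $i$ uniformly, draw a cell $S$ from $P_i$, and put $u=\log\{P_i(S)/Q_i(S)\}$ and $u_-=\max\{-u,0\}$. Then $\mathbb Eu\le\epsilon$. Since $P_i(S)u_-\le\max\{Q_i(S)-P_i(S),0\}$, Pinsker's and Jensen's inequalities give $\mathbb Eu_-\le\sqrt{\epsilon/2}$. Hence
\[
\mathbb E|u|=\mathbb Eu+2\,\mathbb Eu_-\le\rho^2/4 .
\]

We also have $\mathbb Eu^2\le2B$. In the $\chi^2$ case, $\mathbb Eu^2\le\mathbb E(e^u-2+e^{-u})\le\epsilon$. In the other case $u\le B$, so $u^2\le B|u|+e^{-u}$, and $\mathbb Ee^{-u}=1$.

Let $Y_{ij}$ be the log-odds of $Q_i$ at $A_j$, so that $Y$ has rank at most $r+1$. The entry $X_{ij}-Y_{ij}$ is the difference of the values of $u$ on the two children of $A_j$. By (a),
\[
\sum_{i,j}|X_{ij}-Y_{ij}|\le\frac{Mn}{\rho}\,\mathbb E|u|\le\frac{\rho Mn}{4},\qquad
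\|X-Y\|_F^2\le\frac{2Mn}{\rho}\,\mathbb Eu^2\le\frac{4MnB}{\rho}.
\]
It follows that $\langle H,Y\rangle\ge\rho Mn/2$ and $\|Y\|_F^2\le10MnB/\rho^2$. On the other hand, $H$ has operator norm $\sqrt M$, and $Y$ has nuclear norm at most $\sqrt{r+1}\,\|Y\|_F$. Thus $\langle H,Y\rangle^2\le M(r+1)\|Y\|_F^2$, and the claim follows.
\end{proof}

The hypotheses of Lemma~\ref{lem:spectral} are unchanged if one category is replaced by the same midpoint subtree in both trees, with constant log-odds inside it. It therefore suffices to construct examples with at most $N$ categories.

\begin{proof}[Proof of Theorem~\ref{thm:K}(ii)]
Let $s$ be the largest integer with $64Ks^{K+1}\le N$. Put $V=\{0,\dots,s-1\}^K$, so that $n=|V|\ge c_KN^{K/(K+1)}$. The categories are the triples
\[
(v,j,b)\in V\times\{0,\dots,32Ks-1\}\times\{0,1\}.
\]
Regard $v$ as a single variable with $n$ levels. The tree $T$ resolves $v$, then $j$, then $b$. The tree $T'$ resolves $v$, then $b$, then $j$. Each variable is resolved by a midpoint tree.

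Write $\cas x=\cos x+\sin x$. On $T$, use constant log-odds to make $v$ uniform, and give the node $(v,j)$ the constant log-odds $\cas(2\pi j/32)$. Within the node $v$, apply Lemma~\ref{lem:scan} with $z(\lambda)=\langle\lambda,v\rangle$, where $S(k)$ is the node $(v,\lfloor32k/s\rfloor)$ for $0\le k\le K(s-1)^2$. This defines a $K$-factor family. We use its $M=n$ members with $\lambda\in V$.

The nodes $v$ are disjoint nodes of $T'$, where they are split according to $b$. The conditional probability of $b=0$ given $v$ is an average of numbers in $[\sigma(-\sqrt2),\sigma(\sqrt2)]\subset[1/6,5/6]$. Thus condition (a) holds with $\rho=1/6$. As $\beta\to\infty$ in Lemma~\ref{lem:scan},
\[
X_{\lambda,v}\longrightarrow\cas\Bigl(\frac{2\pi}{32}\Bigl\lfloor\frac{32\langle\lambda,v\rangle}{s}\Bigr\rfloor\Bigr).
\]

Let $H_{\lambda,v}=\cas(2\pi\langle\lambda,v\rangle/s)$. The identity $\cas x\cas y=\cos(x-y)+\sin(x+y)$ and the orthogonality of characters give $H^\top H=MI_n$. Since $\cas$ is $\sqrt2$-Lipschitz and $2\sqrt2\pi/32<1/3$, we have $|X_{\lambda,v}-H_{\lambda,v}|\le1/3$ for large $\beta$. By the Cauchy--Schwarz inequality, $\langle H,X\rangle\ge\frac23Mn$. Lemma~\ref{lem:spectral} now gives both bounds.
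\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Let $m\ge2$ be the largest power of two with $(q+1)m^{q+1}\le N$. Let $W$ be the $m\times(m-1)$ sign matrix obtained by deleting the constant column of a Sylvester--Hadamard matrix. Its columns are orthogonal and sum to zero. Put
\[
U=\{1,\dots,m\}^q,\qquad V=\{1,\dots,m-1\}^q,
\]
with $M=|U|$ and $n=|V|\ge c_qN^{q/(q+1)}$. Assign distinct unit vectors $\lambda_u\in\mathbb R^2$ to the $u\in U$, and choose $\theta<1$ larger than all inner products between distinct ones.

The categories are the pairs $(v,i)$ with $v\in V$ and $0\le i\le q+1$, together with one \emph{exit} $(i,a,u)$ for each $1\le i\le q$, $1\le a\le m-1$ and $u\in U$ with $W_{u_i,a}=-1$. Their number is at most $(q+1)m^{q+1}$.

We describe $T$ and a two-factor family together. Constant log-odds divide the mass equally among groups $0,\dots,q+1$. Each group $i\in\{0,q+1\}$ spreads its mass equally over the categories $(v,i)$. Each group $1\le i\le q$ divides its mass equally among branches $a=1,\dots,m-1$. Branch $(i,a)$ first splits off its exits one at a time, with log-odds
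\[
\beta\bigl(\langle\lambda,\lambda_u\rangle-\theta\bigr)
\]
in favor of the exit $(i,a,u)$. It then spreads the remaining mass equally over the categories $(v,i)$ with $v_i=a$. At $\lambda=\lambda_u$, the log-odds of an exit is positive only if the exit is indexed by $u$, and it is negative otherwise. Hence, as $\beta\to\infty$,
\[
P_{\lambda_u}(v,i)\longrightarrow\frac{1}{(q+2)n}\cdot\frac{1+W_{u_i,v_i}}{2},\qquad1\le i\le q .
\]

Let $T'$ be any tree that has, for each $v$, a node with left child $\{(v,i):0\le i\le q\}$ and right child $\{(v,q+1)\}$. Both children have mass at least $1/((q+2)n)$. The log-odds $X_{u,v}$ at this node lies in $[0,\log(q+1)]$, and
\[
X_{u,v}\longrightarrow F\Bigl(\sum_{i=1}^q\frac{1+W_{u_i,v_i}}2\Bigr),\qquad F(y)=\log(1+y).
\]

Put $H_{u,v}=(-1)^{q-1}\prod_iW_{u_i,v_i}$, so that $H^\top H=MI_n$. For fixed $v$ and uniform $u$, the $W_{u_i,v_i}$ are independent uniform signs. By the mean value theorem for finite differences, there is $y\in[0,q]$ such that
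\begin{align*}
\frac{\langle H,X\rangle}{Mn}&\longrightarrow
\frac{(-1)^{q-1}}{2^q}\sum_{k=0}^q\binom qk(-1)^{q-k}F(k)\\
&=\frac{(-1)^{q-1}F^{(q)}(y)}{2^q}\ \ge\ \frac{(q-1)!}{(2q+2)^q}.
\end{align*}
For large $\beta$, Lemma~\ref{lem:spectral} therefore applies with a $\rho$ depending only on $q$.
\end{proof}

\subsection{Evaluation of the indices}

\begin{proof}[Proof of Proposition~\ref{prop:builders}]
(i) Let $A\ne\Omega$ be an interval. The maximal nodes of $T$ in $A$ have distinct parents, and each parent is an interval that crosses one of the two ends of $A$. There are at most two such parents at each depth, so $s_T(A)\le2D$. Also $s_T(\Omega)=1$.

(ii) Every internal node of $T$ contains two cells of one row. Hence each of the $n$ columns has $s_T=n$, and the columns are disjoint nodes of $T'$. The reverse inequality $h\le\sqrt N$ always holds.

(iii) Consider the $\sqrt N$ nodes of $T'$ of size $\sqrt N$. Call a category \emph{paired} if its sibling in $T$ lies in the same one of these nodes. This has probability at most $1/\sqrt N$. By Markov's inequality, with probability at least $1-4/\sqrt N$, at most $N/4$ categories are paired. In that case at least $\sqrt N/2$ of the nodes contain at least $\sqrt N/2$ unpaired categories each. Every unpaired category is a maximal node of $T$ within its node of $T'$.

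(iv) The internal nodes of a stick-breaking tree are nested, so $h^*=1$. For a midpoint tree, choose $j$ with $4^j\le N<4^{j+1}$. The $2^j$ nodes at depth $j$ have at least $2^j$ categories each, and $2^j>\sqrt N/2$.
\end{proof}

\end{document}
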